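\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\setlist[enumerate,1]{label=\textnormal{(\roman*)}}
\newtheorem{assumption}{Assumption}
\smartqed
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cI}{\mathscr{I}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Nearly Compatible Losses and Isotonic Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Dimension-free bounds for decision classes containing the constants}
\institute{}
\maketitle

\begin{abstract}
Losses with the same Bayes acts may select different rules from a restricted
decision class. Isotonic classes are the classical exception, and we ask whether
any other kind of class comes close. For outcomes and actions in $[0,1]$, the
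compatibility gap of a class is the largest regret of its best single rule over a
family of losses, in the worst case over distributions. For classes containing
the constant rules, we show in three settings that a small gap forces the class
to be close to an isotonic class, in $L^1$ under every finitely supported design.
The constants depend neither on the covariate space nor on the class. For two
quantile scores whose smooth positive weights have a ratio with positive
derivative, the gap lies between a multiple of the squared distance and twice the
distance, and both exponents are sharp. Polynomial bounds hold for two such
losses for a mean, an expectile or a Huber functional when the class is convex.
They hold without convexity for the family of all bounded weights. In these
settings, classes of vanishing Rademacher complexity that can separate any two
points of an infinite space by $1/2$, in either direction, have gaps bounded
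below by one constant, however large their capacity. Without the constant rules,
no dimension-free bound of this kind holds.
\end{abstract}

\section{Introduction}
\label{intro}

A forecaster who has decided to report a quantile or a mean must still choose a
loss with which to fit it. If every rule is allowed, the choice is harmless,
because all strictly consistent losses lead to the same conditional functional.
In practice the rule comes from a restricted class, such as a linear model, a
class of trees or a network, and different losses then resolve the
misspecification in different ways. One may hope that the disagreement becomes
negligible when the class is large or well designed. In this paper, we ask which
classes can guarantee this.

Several lines of work bear on the question. Halkiewicz \cite{Halkiewicz} calls two
losses \emph{compatible} when they share an optimal rule, and treats
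compatibility as a property of a loss family, a decision class and an optimality
operator together. His quantile theorem shows that scores of one level are
compatible when the class contains the true quantile rule. Under
misspecification, rankings and fitted parameters depend on the consistent loss
\cite{Ehm,Patton}. Isotonic regression is an exception: one fit is optimal for
all Bregman losses \cite{Barlow}, and Jordan, M\"uhlemann and Ziegel \cite{JMZ}
prove this for identifiable functionals on partial orders. They also show that it
fails for unimodal regression. Omniprediction \cite{Gopalan,GibbsTibshirani}
constructs one predictor that competes with a class under many losses, but the
predictor usually lies outside the class. For single-index models, how far
outside it must lie is studied in \cite{HuTianYang,Bateni}.

The negative results in this literature concern particular classes. They leave
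open whether some other class, perhaps of very large dimension, makes the choice
of loss almost irrelevant. A description of the classes with exactly compatible
losses would not decide this either. Compactness turns an exact statement into an
approximate one only for a fixed finite number of design points, and the
dependence on that number can be real (Proposition~\ref{prop:noconstants}).

We take outcomes and actions in $[0,1]$ and compare two quantities. The
\emph{compatibility gap} $\Delta(\cD)$ is the least regret that one rule of $\cD$
can achieve simultaneously for all losses of a family, maximized over
distributions. The distance $\dist(\cD)$ measures how far $\cD$ is, in $L^1$ under
the worst design, from the class of all functions that are monotone for some
preorder. The known results give $\Delta\le2\dist$. We prove converses for classes
that contain the constant rules. Each loss is specified by a weight on the
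thresholds, and a \emph{monotone pair} consists of two positive $C^1$ weights
whose ratio has positive derivative. To our knowledge the following statements
are new.
\begin{itemize}
\item For a monotone pair of quantile scores of one level,
$c\dist^2\le\Delta\le2\dist$ (Theorem~\ref{thm:quantile}). Neither exponent can
be improved (Proposition~\ref{prop:sharp}).
\item For a monotone pair of losses for a mean, an expectile or a Huber
M-quantile, and a convex class, $\Delta\ge c\dist^5$ (Theorem~\ref{thm:smooth}).
\item For any of these functionals and the family of all weights bounded by one,
$\Delta\ge c\dist^{25}$, without convexity (Theorem~\ref{thm:all}).
\item In each setting, a class of vanishing Rademacher complexity on an infinite
space that separates every ordered pair of points by $1/2$ has $\Delta\ge c_0$
(Corollary~\ref{cor:capacity}).
\end{itemize}
The constants depend only on the losses. In particular, enlarging a model does
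not drive its worst-case gap to zero as long as it satisfies the last set of
conditions.

Some of the ideas are borrowed. Losses are decomposed over thresholds as in
\cite{Ehm}; Gibbs and Tibshirani \cite{GibbsTibshirani} use this decomposition to
combine predictors fitted at different thresholds. Errors are kept from
accumulating by repeatedly turning a weak separation into a strong one, in the
spirit of von Neumann's reliable computation \cite{vonNeumann} and of boosting
\cite{Schapire}. The main task is to derive such a restoring step from a small
gap alone.

Section~\ref{sec:setup} gives the setup and two reductions, and
Section~\ref{sec:families} proves the three theorems.
Section~\ref{sec:structure} treats classes of bounded capacity,
Section~\ref{sec:sharp} gives the limiting examples, and
Section~\ref{sec:discussion} states what remains open.

\section{Restricted optimality and the compatibility gap}
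\label{sec:setup}

\paragraph{Notation.}
The covariate $x$ ranges over an arbitrary nonempty set $\cX$. The outcome
$\theta$ and the action $a$ lie in $[0,1]$; other compact intervals are covered by
rescaling. A decision class is a nonempty set $\cD$ of rules $f:\cX\to[0,1]$. The
letter $P$ denotes a finitely supported law of $(X,\theta)$, so no measurability
conditions on $\cD$ are needed. The letter $S$ denotes a nonempty finite subset
of $\cX$.

\begin{assumption}[Identification function]
\label{ass:V}
The function $V:[0,1]^2\to[-1,1]$ is nondecreasing in its first argument, and
$(t-\theta)V(t,\theta)\ge v(t-\theta)^2$ for some $v>0$ and all $t,\theta$.
\end{assumption}

This assumption is in force throughout. A \emph{weight} is a measurable
$h:[0,1]\to[0,1]$, and it defines the loss and risk
\[
L_h(\theta,a):=\int_\theta^aV(t,\theta)h(t)\,dt,\qquad
R_h(P,f):=\E_PL_h(\theta,f(X)).
\]
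Each $L_h$ is nonnegative and $1$-Lipschitz in $a$. The choice
$V=\1\{\theta<t\}-\tau$, with $0<\tau<1$, gives generalized piecewise linear
scores for the $\tau$-quantile, and $V=t-\theta$ gives Bregman losses for the mean
\cite{Ehm}. The choice
$V=|\1\{\theta<t\}-\tau|\max(-\kappa,\min(t-\theta,\kappa))$, with $\kappa>0$,
gives Huber M-quantiles, and expectiles when $\kappa\ge1$.

Weights $h_0,h_1$ form a \emph{monotone pair} if they are positive and $C^1$, and
$(h_1/h_0)'>0$ on $[0,1]$. An example is $h_0=1$, $h_1(t)=e^{t-1}$. For the mean on
a compact subinterval of $(0,\infty)$, any two of squared error, Poisson deviance
and gamma deviance give a monotone pair after rescaling.

\begin{definition}[Compatibility gap]
For a family $\cH$ of weights,
\[
\Delta_\cH(\cD):=\sup_P\ \inf_{f\in\cD}\ \sup_{h\in\cH}
\Bigl(R_h(P,f)-\inf_{g\in\cD}R_h(P,g)\Bigr).
\]
\end{definition}

The gap vanishes if, for every $P$, the losses share an optimal rule in $\cD$.

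\begin{definition}[Distance from isotonic classes]
For a preorder $\preceq$ on $\cX$, the \emph{isotonic class} $\cI(\preceq)$
consists of all $T:\cX\to[0,1]$ with $T(x)\le T(x')$ whenever $x\preceq x'$. Let
$d(\cD,\cD')$ be the supremum, over finitely supported laws $\mu$ on $\cX$, of the
Hausdorff distance between $\cD$ and $\cD'$ in $L^1(\mu)$. Put
$\dist(\cD):=\inf_\preceq d(\cD,\cI(\preceq))$.
\end{definition}

The constants, the histogram rules on a fixed partition and the class of all
rules are isotonic classes. An \emph{upper set} of $S$ is a subset whose indicator
is isotonic on $S$. Every isotonic $T$ on $S$ extends to $\cX$, by
$T(x):=\max\{T(x'):x'\in S,\ x'\preceq x\}$ with $\max\emptyset=0$.

The first assertion of the next lemma is known \cite{JMZ}. We include the
level-set argument in our notation.

\begin{lemma}[Isotonic classes are compatible]
\label{lem:iso}
For every $P$, one rule of $\cI(\preceq)$ minimizes all the risks $R_h$ over
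$\cI(\preceq)$. Consequently $\Delta_\cH(\cD)\le2\dist(\cD)$ for all $\cH$ and
$\cD$.
\end{lemma}

\begin{proof}
Let $S$ support $X$ and put $m_t(U):=\E_P[V(t,\theta)\1\{X\in U\}]$. Up to a term
free of $f$, $R_h(P,f)=\int_0^1h(t)m_t(\{f>t\})\,dt$. Since $m_t$ is additive, it
has a smallest minimizer $U_t$ among the upper sets of $S$. For $r<t$, optimality
of $U_r$ gives $0\le m_r(U_t\setminus U_r)\le m_t(U_t\setminus U_r)$. So
$U_t\cap U_r$ also minimizes $m_t$, and $U_t\subseteq U_r$. The isotonic function
$T:=\int_0^1\1_{U_t}\,dt$ has $\{T>t\}=U_t$ for almost every $t$, and is optimal
for every $h$. For the second assertion, approximate $T$ by a rule of $\cD$,
approximate each competitor in $\cD$ by an isotonic rule, and use the Lipschitz
property. \qed
\end{proof}

\paragraph{Random rules.}
A \emph{random rule} is a random element of $\cD$ taking finitely many values.
From now on, $\E$ and $\Pr$ without a subscript refer to this randomness. The
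first reduction is a minimax argument that removes $P$ from the problem.

\begin{lemma}[Pointwise form of a small gap]
\label{lem:gate}
Let $\varepsilon>\Delta_\cH(\cD)$, $h_1,\dots,h_k\in\cH$ and $f_1,\dots,f_k\in\cD$.
For every $S$ there is a random rule $G$ such that
\begin{equation}
\label{eq:gate}
\sum_{i=1}^k\E L_{h_i}(\theta,G(x))\le\sum_{i=1}^kL_{h_i}(\theta,f_i(x))+k\varepsilon
\qquad(x\in S,\ \theta\in[0,1]).
\end{equation}
\end{lemma}

\begin{proof}
Choose a finite $\cD_0\subseteq\cD$ that is a sufficiently fine net for the uniform
norm on $S$. For every $P$ on $S\times[0,1]$, some $g\in\cD_0$ then has regret at
most $\varepsilon$ under all the $h_i$. Hence the convex hull of the vectors
\[
\Bigl(\sum_i\bigl[L_{h_i}(\theta,g(x))-L_{h_i}(\theta,f_i(x))\bigr]\Bigr)_{g\in\cD_0},
\qquad(x,\theta)\in S\times[0,1],
\]
misses the open orthant $(k\varepsilon,\infty)^{\cD_0}$. A separating hyperplane
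has a nonnegative normal. Normalized to sum to one, this normal is the law
of $G$. \qed
\end{proof}

When the $f_i$ are themselves random rules, we apply the lemma conditionally on
their values.

\paragraph{The order of a class.}
The candidate order is read off from $\cD$. Put
\begin{equation}
\label{eq:order}
D(x,x'):=\sup_{f\in\cD}\bigl(f(x)-f(x')\bigr),\qquad
x\preceq_\cD x'\iff D(x,x')\le\tfrac12 .
\end{equation}
In the second reduction, $s(A,B)$ should be read as the extent to which the class
can be high on $A$ and low on $B$.

\begin{lemma}[From a dichotomy to an order]
\label{lem:order}
Let $\beta\le1/6$. Suppose that for every $S$ there is a function $s(A,B)$ of
nonempty sets $A,B\subseteq S$ with the following properties.
\begin{enumerate}[label=\textnormal{(S\arabic*)},leftmargin=*]
\item $s(\{x\},\{x'\})=D(x,x')$.
\item Either $s(A,B)\le\beta$ or $s(A,B)\ge1-\beta$.
\item If $s(A_1,B)$ and $s(A_2,B)$ are at least $1-\beta$, then
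$s(A_1\cup A_2,B)>\beta$. The same holds for unions in the second argument.
\end{enumerate}
Then $\preceq_\cD$ is a preorder. On every $S$, each $f\in\cD$ is uniformly within
$\beta$ of an isotonic function, and $s(U,S\setminus U)\ge1-\beta$ for every upper
set $U\ne\emptyset,S$.
\end{lemma}

\begin{proof}
By (S1) and (S2), $x\preceq_\cD x'$ implies $D(x,x')\le\beta$. The triangle
inequality for $D$ gives transitivity. The function
$x'\mapsto\max\{f(x):x\in S,\ x\preceq_\cD x'\}$ is isotonic and lies between $f$
and $f+\beta$. If $x\in U$ and $x'\in S\setminus U$, then $x\not\preceq_\cD x'$, so
$s(\{x\},\{x'\})\ge1-\beta$. By (S3) and (S2), the bound $1-\beta$ is preserved
under unions in either argument, and induction finishes the proof. \qed
\end{proof}

Property (S2) restores the full bound after each union. This is why the size of
$S$ will not enter the estimates.

\section{Loss families and nearly compatible classes}
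\label{sec:families}

Throughout this section $\cD$ contains the constant rules. The positive constants
$c,C$ may change from line to line. They depend only on $V$ and, where these
appear, on $h_0,h_1$ or $\lambda$. In the proof of each theorem we fix $S$ and
$\varepsilon>\Delta_\cH(\cD)$, prove a bound in terms of $\varepsilon$, and let
$\varepsilon\downarrow\Delta_\cH(\cD)$. Since $\dist\le1$, we may assume that
$\varepsilon$ is below any given constant.

\subsection{Twisted means and convex hulls}
\label{subsec:twisted}

With two losses, Lemma~\ref{lem:gate} averages two rules with a coefficient that
depends on their values. We first show that a convex class can be nearly closed
under such an average only if it is nearly isotonic.

\begin{definition}[Twisted mean]
Let $\lambda>0$. A continuous map $M:[0,1]^2\to[0,1]$, nondecreasing in both
arguments, is a \emph{$\lambda$-twisted mean} if $M(a,a')=a+w(a,a')(a'-a)$, where
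$0\le w\le1$ and
\[
w(a,a')-w(b,b')\ge\lambda\min(a-b,\,a'-b')\qquad(a\ge b,\ a'\ge b').
\]
A set $\cC\subseteq[0,1]^S$ is \emph{$\eta$-closed} under $M$ if, for all
$f,g\in\cC$, some element of $\cC$ is uniformly within $\eta$ of $M(f,g)$.
\end{definition}

\begin{lemma}[Dichotomy for convex classes]
\label{lem:planar}
Let $\cC\subseteq[0,1]^S$ be compact and convex, contain the constants, and be
$\eta$-closed under a $\lambda$-twisted mean, where $0<\eta\le1/2$. For nonempty
$A,B\subseteq S$ put $s=s(A,B):=\max_{f\in\cC}(\min_Af-\max_Bf)$. Then
\[
s\le C\eta\qquad\text{or}\qquad s\ge1-C\eta\log(1/\eta),
\]
and the first alternative holds whenever $s\le1/8$.
\end{lemma}

\begin{proof}
Assume $s>0$. Replacing $f$ by $1-f$, exchanging $A$ and $B$, and replacing $M$ by
$1-M(1-a',1-a)$ preserves the hypotheses and the value of $s$. We call this
reflection.

\emph{Step 1: a slope inequality.} For $a\le1$ let
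\[
\varphi(a):=\min\{\max\nolimits_Bf:\ f\in\cC,\ f\ge a\text{ on }A\}.
\]
This function is convex and nondecreasing, vanishes for $a\le0$, and satisfies
$\varphi(a)\le a$ on $[0,1]$. Choose $a_0$ with $a_0-\varphi(a_0)=s$, the maximum
of $a-\varphi(a)$, and put $b_0:=\varphi(a_0)$. Reflection sends the maximizing
pair $(a_0,b_0)$ to $(1-b_0,1-a_0)$. The left derivative $p$ of $\varphi$ is at
most $1$ on $(0,a_0]$, and by concavity $a-\varphi(a)\ge s/2$ on $[a_0/2,a_0]$.

Take $a<a'$ in this interval. Put $\ell=a'-a$, $b=\varphi(a)$, $b'=\varphi(a')$,
$\sigma=(b'-b)/\ell$ and $w=w(a,a')$. Monotonicity of $M$ and $\eta$-closedness
give $\varphi(M(a,a')-\eta)\le M(b,b')+\eta$. Bounding the left side by the
supporting line at $a$, we obtain
\[
p(a)(w\ell-\eta)\le(w-\lambda s/2)\,\sigma\ell+\eta .
\]
Since $p(a)\le\sigma\le p(a')\le1$ and $w\le1$, this implies
\begin{equation}
\label{eq:slope}
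\tfrac12\lambda s\,p(a)\le p(a')-p(a)+2\eta/\ell .
\end{equation}

\emph{Step 2: $s\le1/8$.} As $a_0+(1-b_0)\ge1$, reflection lets us assume
$a_0\ge1/2$. Concavity of $a-\varphi(a)$ gives $1-p(a_0/2)\le4s\le1/2$. Divide
$[a_0/2,a_0]$ into $N=\lceil20/\lambda\rceil$ equal intervals and add the
inequalities~\eqref{eq:slope}. The result is $N\lambda s/4\le4s+8N^2\eta$, so
$s\le8N^2\eta$.

\emph{Step 3: $s>1/8$.} Put $r=(1+\lambda/16)^{-1/2}$, $C_1=2/(r^{-1}-1)$,
$\ell_k=C_1\eta r^{-k}$ and $a_{k+1}=a_k-\ell_k$. As long as $a_{k+1}\ge a_0/2$,
inequality~\eqref{eq:slope} gives
\[
r^{-2}p(a_{k+1})\le p(a_k)+(r^{-1}-1)r^k .
\]
By induction, $p(a_k)\le r^k$ whenever $a_k\ge a_0/2$. Let $k$ be the last such
index. Then $\ell_0+\dots+\ell_k>a_0/2>1/16$, so $r^k\le C\eta$. Also $k=0$ or
$\ell_{k-1}\le1$, so $k\le C\log(1/\eta)$. By convexity,
\[
b_0\le\varphi(a_k)+\sum_{i<k}p(a_i)\ell_i\le r^k+kC_1\eta\le C\eta\log(1/\eta).
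\]
Reflection gives the same bound for $1-a_0$, and $s=a_0-b_0$. \qed
\end{proof}

Let $\cC_S$ be the closed convex hull of the restrictions to $S$ of the rules
in $\cD$.

\begin{proposition}[The convex hull is nearly isotonic]
\label{prop:hull}
Suppose that $\cD$ contains the constants and that every $\cC_S$ is $\eta$-closed
under a $\lambda$-twisted mean. Let $\eta>0$ be small enough in terms of
$\lambda$, and put $\beta=C\eta\log(1/\eta)$. Then $\preceq_\cD$ is a preorder. In
the uniform norm on any $S$, every rule of $\cD$ is within $\beta$ of an isotonic
function, and every isotonic function is within $\beta$ of $\cC_S$.
\end{proposition}

\begin{proof}
Define $s$ as in Lemma~\ref{lem:planar} with $\cC=\cC_S$. Then (S1) is clear and
(S2) is that lemma. If $s(A,B)\ge1-\beta$, some element of $\cC_S$ is at least
$1-\beta$ on $A$ and at most $\beta$ on $B$. Averaging two such elements gives
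separation at least $(1-3\beta)/2>\beta$ for either kind of union, which is (S3).
Lemma~\ref{lem:order} therefore applies, and the indicator of every upper set is
within $\beta$ of $\cC_S$. Every isotonic function on $S$ is a convex combination
of such indicators. \qed
\end{proof}

\subsection{Two quantile scores}
\label{subsec:quantile}

\begin{theorem}[Quantile scores]
\label{thm:quantile}
Let $V(t,\theta)=\1\{\theta<t\}-\tau$ with $0<\tau<1$, and let $\cH=\{h_0,h_1\}$ be
a monotone pair. There is $c>0$, depending only on $\tau,h_0,h_1$, such that for
every $\cX$ and every class $\cD$ containing the constant rules,
\[
c\,\dist(\cD)^2\le\Delta_\cH(\cD)\le2\dist(\cD).
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:iso}.

\emph{Step 1: normalization.} Transform outcomes and actions by the map
$a\mapsto\int_0^a(h_0+h_1)\big/\int_0^1(h_0+h_1)$. This preserves quantile scores,
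constants and isotonic classes, and changes $\Delta$ and $\dist$ by bounded
factors. We may therefore assume $h_0+h_1=1$ and $h_1'\ge\lambda>0$. Put
$u_j(a)=\int_0^ah_j$ and $\rho_\tau(z)=|z|/2+(\tau-\frac12)z$. Then
$L_{h_j}(\theta,a)=\rho_\tau(u_j(\theta)-u_j(a))$, and the two losses add up to
$\rho_\tau(\theta-a)$. Define
\[
M(a,b):=u_0(a)+u_1(b)=a+(b-a)\int_0^1h_1\bigl(a+t(b-a)\bigr)\,dt .
\]
This is a generalized quasi-arithmetic mean in the sense of \cite{Matkowski}. The
second expression shows that it is $\lambda$-twisted.

\emph{Step 2: an average that reduces spread.} Apply Lemma~\ref{lem:gate} to
$f\in\cD$ with weight $h_0$ and $g\in\cD$ with weight $h_1$. Fix $x\in S$, write
$a=f(x)$ and $b=g(x)$, and suppress $x$. The choices $\theta=0$ and $\theta=1$
in~\eqref{eq:gate} give
\begin{equation}
\label{eq:mean}
|\E G-M(a,b)|\le C\varepsilon .
\end{equation}
The linear part of $\rho_\tau$ can now be removed from~\eqref{eq:gate}, leaving
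\[
\E|G-\theta|\le B_{a,b}(\theta)+C\varepsilon,\qquad
B_{a,b}(\theta):=|u_0(a)-u_0(\theta)|+|u_1(b)-u_1(\theta)|.
\]
Suppose $a<b$. On $[a,b]$ we have $B_{a,b}''=-2h_1'\le-2\lambda$, so $B_{a,b}$
exceeds its chord by at least $\lambda(\theta-a)(b-\theta)$. The function
$\theta\mapsto\E|G-\theta|$ is convex, so it is at most that chord plus
$C\varepsilon$. Thus the bound improves by $\lambda(\theta-a)(b-\theta)$ on
$[a,b]$.

Let $\widetilde G$ be the equal mixture of the random rules obtained from $(f,g)$
and from $(g,f)$. We have $M(a,b)+M(b,a)=a+b$ and
$B_{a,b}(\theta)+B_{b,a}(\theta)=|a-\theta|+|b-\theta|$. When $a\ne b$, the
improvement applies to one of the two orders. Hence, at every $x$ and $\theta$,
\begin{gather}
\bigl|\E\widetilde G-\tfrac12(a+b)\bigr|\le C\varepsilon,\label{eq:symmean}\\
\E|\widetilde G-\theta|\le\tfrac12\bigl(|a-\theta|+|b-\theta|\bigr)
-\tfrac\lambda2\bigl[(\theta-a)(b-\theta)\bigr]_++C\varepsilon .\label{eq:spread}
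\end{gather}

\emph{Step 3: concentration.} Let $m$ lie in the convex hull of $\cD$, so that
$m=\E F_0$ for a random rule $F_0$. Obtain $F_{k+1}$ as the rule $\widetilde G$
built from two independent copies $F_k,F_k'$. At a fixed $x$, let $m_k$, $r_k$ and
$v_k$ be the mean, the mean absolute deviation about $m_k$, and the variance of
$F_k$. By~\eqref{eq:symmean}, $|m_{k+1}-m_k|\le C\varepsilon$. Independence gives
$\E[(m_k-F_k)(F_k'-m_k)]_+=r_k^2/2$, so \eqref{eq:spread} at $\theta=m_k$ yields
\[
r_{k+1}\le r_k-\tfrac\lambda4r_k^2+C\varepsilon .
\]
Next integrate \eqref{eq:spread} over $\theta$, using
$\int_0^1|z-\theta|\,d\theta=z^2-z+\frac12$. With Jensen's inequality this gives
\[
v_{k+1}\le v_k-\tfrac\lambda{12}\E|F_k-F_k'|^3+C\varepsilon
\le v_k-c\,v_k^{3/2}+C\varepsilon .
\]
For $\alpha\in\{\frac12,1\}$, a sequence in $[0,1]$ with
$y_{k+1}\le y_k-cy_k^{1+\alpha}+C\varepsilon$ satisfies
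$y_k=O(k^{-1/\alpha}+\varepsilon^{1/(1+\alpha)})$. Indeed, above the level
$y_*=(2C\varepsilon/c)^{1/(1+\alpha)}$, the quantity $y_k^{-\alpha}$ increases by at
least $\alpha c/2$ at each step. After first reaching $[0,y_*]$, the sequence
never exceeds $y_*+C\varepsilon$. It follows that, at every $x\in S$,
\begin{align}
\E|F_k-m|&\le C\varepsilon^{1/2}&&\text{for }k=\lceil\varepsilon^{-1/2}\rceil,
\label{eq:conc1}\\
|m_k-m|+v_k&\le C\varepsilon^{2/3}&&\text{for }k=\lceil\varepsilon^{-1/3}\rceil.
\label{eq:conc2}
\end{align}

\emph{Step 4: conclusion.} Let $m,m'$ lie in the convex hull of $\cD$. Represent
them by random rules $F,F'$ as in~\eqref{eq:conc2}, and form $G$ from $(F,F')$.
The functions $u_j$ are $C^2$, so \eqref{eq:mean} and Taylor's formula give
\[
\E G=\E u_0(F)+\E u_1(F')+O(\varepsilon)=M(m,m')+O(\varepsilon^{2/3})
\]
uniformly on $S$. Since $\E G\in\cC_S$, continuity and compactness show that
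$\cC_S$ is $C\varepsilon^{2/3}$-closed under $M$. Proposition~\ref{prop:hull}
applies with $\beta\le C\varepsilon^{1/2}$.

Every rule of $\cD$ is therefore within $\beta$ of an isotonic function on $S$.
Conversely, if $T$ is isotonic, the proposition and~\eqref{eq:conc1} give a random
rule $F$ with $\E|F(x)-T(x)|\le C\varepsilon^{1/2}$ for all $x\in S$. For any law
$\mu$ on $S$, some value of $F$ is within $C\varepsilon^{1/2}$ of $T$ in
$L^1(\mu)$. The preorder does not depend on $S$, so
$\dist(\cD)\le C\varepsilon^{1/2}$. \qed
\end{proof}

\paragraph{Interpretation.}
Apart from the constants, the theorem assumes nothing about $\cD$. Together with
Lemma~\ref{lem:iso}, it shows that one monotone pair tests the whole family: if
its gap is at most $\varepsilon$, then the gap for all weights at level $\tau$ is
at most $C\sqrt\varepsilon$.

\subsection{Two losses for means, expectiles and Huber functionals}
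\label{subsec:smooth}

Step 2 above uses the piecewise linear form of the quantile score. For smoother
losses we assume convexity of the class instead.

\begin{theorem}[Convex classes]
\label{thm:smooth}
Let $V$ satisfy Assumption~\ref{ass:V}, with $V(\theta,\theta)=0$ and
$V(\cdot,\theta)$ Lipschitz uniformly in $\theta$. Let $\cH=\{h_0,h_1\}$ be a
monotone pair. There is $c>0$, depending only on $V,h_0,h_1$, such that for every
$\cX$ and every convex class $\cD$ containing the constant rules,
\[
c\,\dist(\cD)^5\le\Delta_\cH(\cD)\le2\dist(\cD).
\]
\end{theorem}

\begin{proof}
\emph{The mean.} Put $h=h_0+h_1$ and $\omega=h_1/h$, so that $\omega'\ge c$. Let
$M(a,a')$ be the value at time $1$ of the solution of
\begin{equation}
\label{eq:flow}
\dot y=\omega(y)(a'-y),\qquad y(0)=a .
\end{equation}
The solution stays between $a$ and $a'$, the map $M$ is Lipschitz, and
$w(a,a')=1-\exp(-\int_0^1\omega(y(t))\,dt)$. Let $z$ be the solution for $(b,b')$,
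where $b\le a$ and $b'\le a'$. The vector field is Lipschitz in $y$ and increasing
in $a'$, so comparison and Gr\"onwall's inequality give $y-z\ge c(a-b)$ on
$[0,1]$. Hence $M$ is nondecreasing and $\lambda$-twisted, with $\lambda$
depending only on $\omega$.

\emph{One step.} Let $n=\lceil\varepsilon^{-1/2}\rceil$ and $f,g\in\cD$. Apply
Lemma~\ref{lem:gate} to $f$ with weight $h_0$ and to $f+(g-f)/n\in\cD$ with weight
$h_1$. Fix $x$ and write $a=f(x)$, $a'=g(x)$. Each loss is comparable to the
squared difference of its arguments, so the choice $\theta=a$ gives
$\E(G-a)^2\le C\varepsilon$. The derivatives of the losses in the action are
uniformly Lipschitz. Expanding both sides of~\eqref{eq:gate} about $a$, we get
\[
V(a,\theta)\bigl[h(a)(\E G-a)-h_1(a)(a'-a)/n\bigr]\le C\varepsilon
\qquad(0\le\theta\le1).
\]
Now $V(a,0)\ge va$ and $V(a,1)\le-v(1-a)$. If $\gamma>0$ and
$a\in[\gamma/2,1-\gamma/2]$, it follows that
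\[
\bigl|\E G-a-\omega(a)(a'-a)/n\bigr|\le C\varepsilon/\gamma .
\]
By convexity $\E G\in\cD$. Thus an Euler step for~\eqref{eq:flow} can be carried
out inside $\cD$, up to this error.

\emph{Iteration.} Suppose first that $f$ and $g$ take values in
$[\gamma,1-\gamma]$, and take $n$ steps with $g$ fixed. By the discrete Gr\"onwall
inequality, the iterates differ from the exact solution by at most
$Cn\varepsilon/\gamma\le C\sqrt\varepsilon/\gamma$, as long as the earlier iterates
lie in $[\gamma/2,1-\gamma/2]$. Take $\gamma=C'\varepsilon^{1/4}$ with $C'$ large.
The error is then at most $\gamma/2$, so this condition holds by induction, and
the last iterate is within $\gamma$ of $M(f,g)$.

For general $f,g$, apply this to $\gamma+(1-2\gamma)f$ and $\gamma+(1-2\gamma)g$,
which belong to $\cD$. We conclude that $\cC_S$ is $C\varepsilon^{1/4}$-closed
under $M$. Here $\cC_S$ is the closure of the restriction of $\cD$ to $S$, so
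Proposition~\ref{prop:hull} gives
$\dist(\cD)\le C\varepsilon^{1/4}\log(1/\varepsilon)\le C\varepsilon^{1/5}$. The
upper bound is Lemma~\ref{lem:iso}. \qed
\end{proof}

\subsection{All bounded weights}
\label{subsec:all}

With the full family of weights, neither convexity of the class nor a special
form of $V$ is needed.

\begin{theorem}[The full family]
\label{thm:all}
Let $V$ satisfy Assumption~\ref{ass:V} and let $\cH$ be the family of all weights.
There is $c>0$, depending only on $v$, such that for every $\cX$ and every class
$\cD$ containing the constant rules,
\[
c\,\dist(\cD)^{25}\le\Delta_\cH(\cD)\le2\dist(\cD).
\]
\end{theorem}

\begin{proof}
The upper bound is again Lemma~\ref{lem:iso}. Put $\gamma=\varepsilon^{1/12}$.
Write $\langle a,b\rangle$ for the interval between $a$ and $b$, and $|W|$ for the
length of $W$.

\emph{Step 1: splicing.} Let $0=t_0\le\dots\le t_k=1$ and $W_i=[t_{i-1},t_i]$.
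Apply Lemma~\ref{lem:gate} to rules $f_1,\dots,f_k$ with weights $\1_{W_i}$. We
call the result $G$ the \emph{splice} of $(f_1,\dots,f_k)$ at
$(t_1,\dots,t_{k-1})$. The $k$ losses add up to at least $v(a-\theta)^2/2$, and
$|V|\le1$. Hence, for all $x\in S$ and all $\theta$,
\begin{equation}
\label{eq:splice}
\E(G(x)-\theta)^2\le
C\Bigl(k\varepsilon+\sum_i\bigl|W_i\cap\langle\theta,f_i(x)\rangle\bigr|\Bigr).
\end{equation}
We call the sum the \emph{defect} at $\theta$. The rest of the proof uses
only~\eqref{eq:splice} and the constant rules, so it is invariant under the
reflection $a\mapsto1-a$.

\emph{Step 2: maxima and minima.} We claim that for $f,g\in\cD$ some random rule
$G$ satisfies $\E|G-\max(f,g)|\le C\gamma$ on $S$. Let
$N=\lceil\varepsilon^{-1/3}\rceil$ and $t_i=i/N$. Let $G_i$ be the splice of
$(1,f,g)$ at $(t_{i-1},t_i)$, and let $G$ be the splice of $(G_1,\dots,G_N)$ at
$(t_1,\dots,t_{N-1})$. Fix $x$, and put $a=f(x)$, $b=g(x)$, $m=\max(a,b)$ and
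$e_i=\E|W_i\cap\langle m,G_i\rangle|$. There are three main cases.
\begin{itemize}
\item If $m\le t_{i-1}$, then $G_i$ has defect zero at $t_{i-1}$. So
$e_i\le\E(G_i-t_{i-1})_+\le C\sqrt\varepsilon$.
\item If $a\ge t_i$, then $G_i$ has defect zero at $\max(b,t_i)$. So
$e_i\le\E(t_i-G_i)_+\le C\sqrt\varepsilon$.
\item If $a<t_i<b$, then $G_i$ has defect at most $1/N$ at $b$. So
\[
e_i\le\frac1N\Pr(G_i<t_i)\le\frac1N\min\Bigl(1,\frac{C}{N(b-t_i)^2}\Bigr),
\]
and these terms add up to at most $CN^{-1/2}$.
\end{itemize}
At most one index remains, and it has $e_i\le1/N$. By~\eqref{eq:splice},
\[
\E(G-m)^2\le C\bigl(N\sqrt\varepsilon+N^{-1/2}\bigr)\le C\gamma^2 .
\]
This proves the claim, and reflection gives the same result for minima.

Maxima and minima are $1$-Lipschitz for the maximum norm. A circuit of $q$ such
operations, applied to random rules, can therefore be simulated by a random rule
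with expected error at most $Cq\gamma$ at every point. In particular, the median
of an odd number $k$ of inputs can be computed by sorting, with $q\le k^2$.

\emph{Step 3: voting.} Say that a random rule $F$ \emph{separates $(A,B)$ at
$(a,b)$ with error $p$} if
\[
\Pr(F(x)<a)\le p\quad(x\in A),\qquad\Pr(F(x)>b)\le p\quad(x\in B).
\]
Let $s(A,B)$ be the supremum of $a-b$ over separations with error $1/10$. Then
\begin{equation}
\label{eq:vote}
\text{a separation at $(a,b)$ with error $1/3$ implies }s(A,B)\ge a-b-C\gamma .
\end{equation}
Indeed, the median of a large fixed number of independent copies has error at
most $1/20$. By Markov's inequality, at each point its simulation differs from it
by more than $C\gamma$ with probability at most $1/20$.

Property (S1) holds because deterministic rules are allowed, and because two
events of probability at least $9/10$ intersect. For (S3), take separations of
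$(A_1,B)$ and $(A_2,B)$ at $(1-2\beta,2\beta)$ with error $1/10$. Their maximum
separates $(A_1\cup A_2,B)$ at the same levels with error $1/5$. Simulation
and~\eqref{eq:vote} give $s(A_1\cup A_2,B)\ge1-4\beta-C\gamma$, which exceeds
$\beta$ when $\beta$ and $\gamma$ are small. Minima handle the second argument.

\emph{Step 4: widening a separation.} Let $F$ separate $(A,B)$ at $(a,b)$ with
error $1/10$. Suppose that $w:=a-b\ge C'\sqrt\gamma$, where $C'$ is large. By
reflection we may assume $1-a\ge(1-w)/2$. For a small constant $c'$ put
\[
t=a+\min\bigl(c'w^2,(1-w)/2\bigr),\qquad z=(a+b)/2 .
\]
Let $G$ be the splice of $(F,1,0)$ at $(a,t)$, and let $G'$ be the splice of
$(F,G)$ at $z$. Each inequality for $G$ or $G'$ in the next two paragraphs follows
from~\eqref{eq:splice} and Markov's inequality. Each holds with probability at
least $9/10$, conditionally on the preceding ones.

Let $x\in A$ and $F(x)\ge a$. The first splice has defect zero at $t$, so
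$G(x)\ge t-C\sqrt\varepsilon\ge z$. The second then has defect zero at $G(x)$, so
$G'(x)\ge t-C\sqrt\varepsilon$.

Let $x\in B$ and $F(x)\le b$. The first splice has defect at most $c'w^2$ at
$F(x)$. Since $z-F(x)\ge w/2$, we have $G(x)\le z$ if $c'$ is small and $C'$ is
large. The second splice then has defect zero at $F(x)$, so
$G'(x)\le b+C\sqrt\varepsilon$.

Thus $G'$ separates $(A,B)$ at $(t-C\sqrt\varepsilon,\,b+C\sqrt\varepsilon)$ with
error $3/10$. By~\eqref{eq:vote},
\[
s(A,B)\ge w+\min\bigl(c'w^2,(1-w)/2\bigr)-C\gamma .
\]
If $s(A,B)>C'\sqrt\gamma$, we may let $w\uparrow s(A,B)$. In all cases, therefore,
\begin{equation}
\label{eq:dich}
s(A,B)\le C\sqrt\gamma\qquad\text{or}\qquad s(A,B)\ge1-C\gamma .
\end{equation}
This is (S2) with $\beta=C\sqrt\gamma$.

\emph{Step 5: conclusion.} By Lemma~\ref{lem:order}, $\preceq_\cD$ is a preorder,
and every rule of $\cD$ is within $C\sqrt\gamma$ of an isotonic function on $S$.
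By the same lemma and~\eqref{eq:dich}, every upper set $U\ne\emptyset,S$ is
separated from its complement at $(1-C\gamma,C\gamma)$ with error $1/10$. By
Hoeffding's inequality, the median of $O(\log(1/\gamma))$ independent copies has
error at most $\gamma$. Simulating it gives a random rule $F_U$ with
\[
\E|F_U-\1_U|\le C\gamma\log^2(1/\gamma)\qquad\text{on }S .
\]
For $U=\emptyset$ and $U=S$, use the constants.

An isotonic $T$ is within $1/n$ of $\max_{1\le i\le n}\min(i/n,\1\{T\ge i/n\})$.
Replace the indicators by the rules $F_U$, simulate the circuit, and take
$n=\lceil\gamma^{-1/2}\rceil$. This gives a random rule $F$ with
\[
\E|F-T|\le C\sqrt\gamma\,\log^2(1/\gamma)\le C\varepsilon^{1/25}\qquad\text{on }S .
\]
For any $\mu$ on $S$, some value of $F$ satisfies the same bound in $L^1(\mu)$.
Hence $\dist(\cD)\le C\varepsilon^{1/25}$. \qed
\end{proof}

\paragraph{Relation to omniprediction.}
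For $V=t-\theta$, the difference between the losses of two actions is affine in
$\theta$. Replacing $\theta$ by a Bernoulli variable with mean $\theta$ therefore
changes no regret, and Theorems~\ref{thm:smooth} and~\ref{thm:all} apply to proper
losses for binary labels. For such losses, the gap is the accuracy with which
$\cD$ is guaranteed to contain its own omnipredictor. Among classes containing the
constants, Theorem~\ref{thm:all} determines this accuracy up to a polynomial.

\section{Structural consequences for classes of bounded capacity}
\label{sec:structure}

For independent uniform signs $\sigma_x$, let
\[
\mathrm{Rad}_S(\cD):=\E\sup_{f\in\cD}\frac1{|S|}\sum_{x\in S}\sigma_xf(x)
\]
be the Rademacher complexity of $\cD$ on $S$. It equals $1/2$ for the class of all
rules. For classes of finite pseudo-dimension it tends to zero uniformly as
$|S|\to\infty$.

\begin{corollary}[Uniform exclusivity]
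\label{cor:capacity}
In the setting of Theorem~\ref{thm:quantile}, \ref{thm:smooth} or~\ref{thm:all},
there is $c_0>0$, depending only on $V$ and $\cH$, with the following property.
Let $\cD$ satisfy the hypotheses of that theorem, and suppose that, for some $n$,
$\mathrm{Rad}_S(\cD)\le1/4$ for all sets $S$ of $n$ points.
\begin{enumerate}
\item Either $\Delta_\cH(\cD)\ge c_0$, or $\cX$ splits into fewer than $n$ sets,
each with a total order along which no rule of $\cD$ decreases by as much
as $1/2$.
\item Suppose also that $|\cX|\ge n$ and that for all $x\ne x'$ some $f\in\cD$ has
$f(x)-f(x')\ge1/2$. Then $\Delta_\cH(\cD)\ge c_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $c_0$ so that $\Delta_\cH(\cD)<c_0$ implies $d:=d(\cD,\cI(\preceq))<1/4$ for
some preorder, and suppose that this is the case. If $x\preceq x'$, the uniform
law on $\{x,x'\}$ shows that $f(x)-f(x')\le2d<1/2$ for all $f\in\cD$. If $S$ is an
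antichain, every function on $S$ is isotonic, so $\mathrm{Rad}_S(\cD)\ge1/2-d>1/4$.
Hence there is no antichain of $n$ points. By Dilworth's theorem \cite{Dilworth},
a partially ordered set with no such antichain is a union of fewer than $n$
chains. Apply it to the quotient of the preorder, and order each equivalence class
arbitrarily. This proves (i). Under the hypothesis of (ii), each of the ordered
sets in (i) would be a single point, contrary to $|\cX|\ge n$. \qed
\end{proof}

\paragraph{What the corollary rules out, and what it does not.}
In the settings of Theorems~\ref{thm:quantile} and~\ref{thm:all}, part (ii) covers
the affine functions on $\R^k$ clipped to $[0,1]$. It also covers every larger
class of finite pseudo-dimension, with the same $c_0$. In the setting of
Theorem~\ref{thm:smooth}, it covers the rules on $\R$ of total variation at most
$B$, with one constant for all $B\ge1$.

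The unfavourable distribution is chosen after the class, and it may have a very
large support. The corollary is therefore consistent with results that fix the
distribution first, such as the theorem of \cite{Blasiok} that loss minimization
yields multicalibration for most network sizes. It is also consistent with
omnipredictors that lie outside the class with which they compete.

\section{Sharpness and dependence on the assumptions}
\label{sec:sharp}

\subsection{The exponents for quantile scores}

\begin{proposition}[Both exponents are attained]
\label{prop:sharp}
In the setting of Theorem~\ref{thm:quantile}, let $\cX=\{1,2\}$. For all small
$r>0$ there are classes $\cD_r$ and $\cD_r'$ containing the constants such that
\[
\dist(\cD_r)\ge cr,\quad\Delta_\cH(\cD_r)\le Cr^2,\qquad
\dist(\cD_r')\le Cr,\quad\Delta_\cH(\cD_r')\ge cr .
\]
\end{proposition}

\begin{proof}
Use the normalization $h_0+h_1=1$. Let $Q=(r,2r)\times(0,r)$ and
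$\cD_r=[0,1]^2\setminus Q$. Under the uniform design, the centre of $Q$ is at
distance $r/4$ from $\cD_r$. Every isotonic class other than $[0,1]^2$ is at
distance $1/2$ from one of the rules $(1,0)$ and $(0,1)$. So $\dist(\cD_r)\ge r/4$.

Given $P$, let $T$ minimize both risks over $[0,1]^2$. If $T\notin Q$, it has no
regret. Otherwise, note that each risk is a sum of one-variable functions that
are monotone on either side of the coordinates of $T$. Clipping a rule of $\cD_r$
to $\overline Q$ therefore does not increase either risk, so both minima over
$\cD_r$ are attained on $\partial Q$. On $\overline Q\subseteq[0,2r]^2$, the
function $R_{h_1}-(h_1(0)/h_0(0))R_{h_0}$ is $Cr$-Lipschitz, and so varies by at
most $Cr^2$. A minimizer of $R_{h_0}$ on $\partial Q$ thus has regret at most
$Cr^2$ under $h_1$.

Let $\cD_r'=\{f:|f(1)-f(2)|\le r\}$, which is within $r$ of the constants. It is
convex, so by~\eqref{eq:mean} it is $C\varepsilon$-closed under $M$ for every
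$\varepsilon>\Delta_\cH(\cD_r')$. As $s(\{1\},\{2\})=r\le1/8$,
Lemma~\ref{lem:planar} gives $r\le C\varepsilon$. \qed
\end{proof}

\subsection{Classes without the constant rules}

One might expect that dropping the constants merely adds pointwise bounds to the
isotonic classes. The next example shows that this is false for dimension-free
statements. It is modelled on the near-additivity of entropy that underlies
Ribe's construction \cite{Ribe}.

\begin{proposition}[Failure without constants]
\label{prop:noconstants}
For $n\ge4$ let $\cX=\{1,\dots,n\}$ and
$\cD_n=\{f\in[0,1]^n:\sum_xn^{f(x)}\le2n\}$. For every $V$ satisfying
Assumption~\ref{ass:V} and the family $\cH$ of all weights,
$\Delta_\cH(\cD_n)\to0$. Nevertheless $d(\cD_n,\cI)\ge1/4$ for every class $\cI$
that is closed under pointwise maxima. This includes every isotonic class, with
or without pointwise bounds.
\end{proposition}

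\begin{proof}
Fix $P$ and $k$ weights. Let $g_1,\dots,g_k\in\cD_n$ be optimal for them, and put
$g=\max_ig_i$. Let $T$ be the rule of Lemma~\ref{lem:iso} for the class of all
rules. Each conditional risk is monotone on either side of $T(x)$, so $\min(T,g)$
is optimal for every weight among the rules below $g$. Put
$f=(\min(T,g)-\log k/\log n)_+$. Then
\[
n^f\le\max(1,n^g/k)\le\frac1k\sum_in^{g_i},
\]
so $f\in\cD_n$. Its regret is at most $\log k/\log n$ for each of the $k$ weights.

Since $V(\cdot,\theta)$ is bounded and monotone, integration by parts gives
$\|L_h-L_{h'}\|_\infty\le C\sup_a|\int_0^a(h-h')|$. By the Arzel\`a--Ascoli
theorem, the losses $L_h$ thus have finite nets in the uniform norm that do not
depend on $n$. Hence $\Delta_\cH(\cD_n)\to0$.

Suppose that $d(\cD_n,\cI)<1/4$. The indicator of each point $x$ lies in $\cD_n$,
so the point mass at $x$ gives an element of $\cI$ that exceeds $3/4$ at $x$. The
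maximum of these elements exceeds $3/4$ everywhere. By Jensen's inequality, every
$f\in\cD_n$ has average at most $\log2/\log n\le1/2$. The uniform design gives a
contradiction. \qed
\end{proof}

In this example, combining two rules loses only about $1/\log n$, but the losses
add up over $\log n$ rounds. The constant rules are what allow
Lemma~\ref{lem:planar} and Step 4 of Theorem~\ref{thm:all} to recover such losses.

\section{Discussion}
\label{sec:discussion}

For bounded outcomes and classes containing the constants, the three theorems
show that order restrictions are essentially the only distribution-free reason
for the losses considered here to nearly agree. For quantiles, two scores already
detect this, and the relation between the gap and the distance from an isotonic
class has sharp exponents. The order is explicit: by~\eqref{eq:order}, it is
determined by what the class can do on two points at a time.

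The results are limited in several ways. They concern scalar actions in a compact
interval and Lipschitz losses, so the logarithmic loss on all of $[0,1]$ is not
covered. They are worst-case statements, and a class with a large gap may still
serve all losses well under a particular distribution. The constants have not been
optimized and may be very small. We do not claim that the exponents $5$ and $25$
are sharp. Some condition on a pair of weights is needed, since proportional
weights have gap zero, but we have not shown that a monotone ratio is necessary.

Two questions remain open. The first is whether convexity can be removed from
Theorem~\ref{thm:smooth}. For the mean, inequality~\eqref{eq:gate} allows the
random rule to fall outside the interval between its two inputs, and we have no
substitute for the strict reduction of spread in~\eqref{eq:spread}. The second
concerns classes without the constants. Proposition~\ref{prop:noconstants} shows
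that a dimension-free description of nearly compatible classes must then go beyond
order restrictions and pointwise bounds, and we do not know what form it takes.

\end{document}
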